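# GibbsAGD: Accelerating the Statistical Rate for Strongly Convex Functions with Unknown Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

When stochastic gradients have unit scale in every direction, a $\lambda$-strongly convex function on $\mathbb R^d$ can be minimized at the rate $O(d/(\lambda T))$. This rate, like the guarantees of adaptive methods such as SAdam, charges all $d$ directions at the *smallest* curvature. A method that knew the curvature matrix $H$ would attain $O(\mathrm{tr}(H^{-1})/T)$, which can be $d$ times smaller. For unknown $H$, such gains have relied on second-order regularity of the objective. We show that a polynomial part of the gain needs no regularity. For nonsmooth objectives and arbitrary sub-Gaussian stochastic subgradients, our algorithm (referred to as *GibbsAGD*) attains $\tilde O(d^{2/3}\,\mathrm{tr}(H^{-1})/T)$, where the factor in previous bounds is $d$. When $k$ flat directions are well separated from the rest, it attains the near-optimal rate $\tilde O(k/(\lambda T))$, even if these directions vary from point to point. The idea is to sample from Gibbs distributions, whose variance comes mostly from the flat directions, and to pass the samples to an accelerated method. The same idea improves on SGD for general convex functions whose sublevel sets have small Gaussian width.

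## 1 Introduction

In stochastic strongly convex optimization (SSCO), an algorithm makes $T$ queries to an oracle that returns unbiased subgradients of an unknown function $F$. It then outputs a point $\hat x$, whose error is $F(\hat x)-\min F$. Suppose that the subgradients have unit scale in each direction and that $F$ is $\lambda$-strongly convex. Stochastic Gradient Descent (SGD) has error $O(d/(\lambda T))$, which is optimal when all directions have curvature $\lambda$ (Hazan and Kale, 2014; Agarwal et al., 2012).

Adaptive methods aim to do better on easier instances. Wang et al. (2019) introduced SAdam, proved a data-dependent logarithmic regret bound, and asked for an optimal data-dependent rate in SSCO. Their bound adapts to the size of the gradients, but it sees the curvature only through $\lambda$. Plain gradient descent satisfies a bound of the same form, because $\sum_t y_t/t\le2\log(1+\sum_ty_t)$ for $y_t\in[0,1]$.

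The larger potential gain from adaptivity lies in the curvature. If $\nabla^2F\succeq H$, SGD preconditioned by $H^{-1}$ has error $O(\tau/T)$, where $\tau=\mathrm{tr}(H^{-1})$. The ratio between the two rates,
$$\rho=\frac{d}{\lambda\tau}\in[1,d],$$
is what existing guarantees pay for not knowing $H$. To our knowledge, no method was known to reduce this factor on the whole class of strongly convex functions, or even on its smooth members. The difficulty is that the Hessian can change at every scale, so an estimate of it at one point says little about the next.

In this paper, we reduce the factor from $\rho$ to $\tilde O(\rho^{2/3})$. The improvement is in the leading $1/T$ term, which standard acceleration leaves unchanged. Our algorithm never estimates a Hessian. It rests on two facts.

- A sample from a low-temperature Gibbs distribution gives an unbiased gradient of a smooth convex proxy for $F$. The variance of this gradient counts only the flat directions.
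- Such a sample can be drawn from *any* sub-Gaussian oracle, with a number of queries whose leading term has no polynomial dependence on $d$.

Furthermore, the method does not need strong convexity. For convex $F$ with a minimizer of norm at most $R$, it reduces the leading term of the query complexity from $dR^2/\epsilon^2$ to $\tilde O((dR^2)^{3/4}(w^2)^{1/4}/\epsilon^2)$. Here $w\ge R$ bounds the Gaussian width of the set of $\epsilon$-optimal points.

**Notation.** We write $\|\cdot\|$ for the $\ell_2$-norm, $\|x\|_A^2=x^\top Ax$, $s_+=\max\{s,0\}$, and $F_*=\min F$. A convex function has a Hessian almost everywhere by Alexandrov's theorem, and $\nabla^2F$ denotes this Hessian. The letter $C$ denotes a universal constant that may change between lines. The notation $\tilde O$ hides factors polylogarithmic in $d$, $\mu/\lambda$ and $1/(\lambda\epsilon)$, or in $d$ and $R/\epsilon$ in Theorem 3.

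## 2 Related Work

**Rates for SSCO.** Hazan and Kale (2014), Rakhlin et al. (2012) and Lacoste-Julien et al. (2012) established the rate $\mathbb E\|g\|^2/(\lambda T)$. For smooth functions, Ghadimi and Lan (2013) accelerate the transient term, while the statistical term stays the same. SC-Adagrad (Mukkamala and Hein, 2017), SADAGRAD (Chen et al., 2018) and SAdam adapt to the gradients and use a scalar curvature. Online Newton Step (Hazan et al., 2007) and MetaGrad (van Erven et al., 2021) need no curvature matrix, but their bounds carry an extra factor $d$. For convex problems with light-tailed isotropic noise, Marsden et al. (2025) show that the leading term $dR^2/\epsilon^2$ is optimal in the worst case, up to logarithms.

**Curvature-dependent rates.** Averaged SGD attains the trace of the inverse Hessian asymptotically when $F$ is close to a quadratic near its minimizer (Polyak and Juditsky, 1992). Finite-sample versions assume self-concordance (Frostig et al., 2015) or a Lipschitz Hessian (Jiang and Pananjady, 2026). Nonsmooth versions assume a smooth active manifold (Davis et al., 2024). These results are sharper than ours where they apply, but none is uniform over strongly convex functions. Vary et al. (2026) show that SGD with a mismatched preconditioner can lose a condition number.

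**Smoothing and sampling.** Our proxy is the local entropy of Chaudhari et al. (2017), who estimate its gradient by Langevin dynamics. The Gibbs distributions involved are the restricted Gaussians of Lee et al. (2021). Gopi et al. (2022) sample them from stochastic function values, at a cost proportional to the squared Lipschitz constant of the sample functions, which here would be of order $d$. Asi et al. (2021) combine acceleration with nearly unbiased gradients of the Moreau envelope, but their variance bound also scales with $\mathbb E\|g\|^2$.

Our sampler is a variant of the Boomerang sampler (Bierkens et al., 2020), a relative of the bouncy particle sampler (Bouchard-Côté et al., 2018). Such processes are known to remain exact under unbiased gradient noise (Pakman et al., 2017; Bierkens et al., 2019). The test function in our mixing proof comes from hypocoercivity theory (Dolbeault et al., 2015; Andrieu et al., 2021; Eberle and Lörler, 2024). Our additions are a Gaussian padding step that removes the dimension from the leading cost, a cold-start analysis, and the link between flat directions and the statistical rate.

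## 3 GibbsAGD

### 3.1 The Algorithm

**Assumption 1.** The function $F:\mathbb R^d\to\mathbb R$ is convex. A query at $x$ returns a fresh random vector $g$, whose law may depend on $x$, with $\mathbb Eg\in\partial F(x)$. For a known $\Sigma\succ0$,
$$\mathbb E\exp\big(\langle a,g\rangle^2/\|a\|_\Sigma^2\big)\le2\quad\text{for all }a\ne0.$$

After the change of variables $x\mapsto\Sigma^{1/2}x$, we may and do take $\Sigma=I$. In the original variables, SGD then becomes SGD preconditioned by $\Sigma^{-1}$, a full-matrix analogue of the square-root-free step of SAdam. Assumption 1 implies that $\mathbb E\|g\|^2\le d$ and that $F$ is $1$-Lipschitz.

**Definition 1.** The *flat dimension* of $A\succeq0$ at scale $\mu>0$ is $k_\mu(A)=\mathrm{tr}\big(\mu(A+\mu I)^{-1}\big)$.

This is a soft count of the eigenvalues of $A$ that lie below $\mu$.

**Assumption 2.** There are known $r>0$, $0<\lambda\le\mu$ and $k\le d$ such that $F$ has a minimizer of norm at most $r/2$, and
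$$\nabla^2F(x)\succeq\lambda I,\qquad k_\mu(\nabla^2F(x))\le k\qquad\text{for almost every }\|x\|\le5r.$$

The assumption allows kinks, and it allows the flat directions to depend on $x$. It is local. Given any bound on the initial distance, SGD supplies a suitable origin at a cost that does not depend on the target accuracy.

For an integer $M$, define the temperature $\theta=1/(\mu dM)$. For a center $c\in\mathbb R^d$, let
$$U_c(y)=F(y)+\frac\mu2\|y-c\|^2,\qquad \pi_c(dy)\propto e^{-U_c(y)/\theta}\,dy.$$

> **Algorithm 1: GibbsAGD**
>
> 1. **Input:** $\mu$, $M$, $n$, and an accelerated stochastic gradient method $\mathcal M$ started at $0$.
> 2. **for** $j=1,\dots,n$ **do**
> 3. $\quad$ Receive a query point $c_j$ from $\mathcal M$ and set $y_j=\mathrm{Sample}(c_j)$.
> 4. $\quad$ Give $\mu(c_j-y_j)$ to $\mathcal M$ as its stochastic gradient.
> 5. Let $\hat c$ be the output of $\mathcal M$. **Return** $\hat x=\mathrm{Sample}(\hat c)$.

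> **Algorithm 2: Sample$(c)$**, with $\gamma=1/(\theta\sqrt d)$ and $B=C\sqrt{\log M}$
>
> 1. Run $dM$ steps of averaged SGD on $U_c$ from $c$ to obtain $\bar y$. Draw $y\sim N(\bar y,\theta^2I)$.
> 2. **repeat** a $\mathrm{Poisson}(CM\log M)$ number of times:
> 3. $\quad$ Draw $v\sim N(0,I)$ and an exponential time $\zeta$ of rate $\gamma$.
> 4. $\quad$ For time $\zeta$, follow $\dot y=v$, $\dot v=-\frac\mu\theta(y-c)$, and run a Poisson clock of rate $B\|v\|/\theta$.
> 5. $\quad$ At each ring, query $g$ at $y$ and set $h=g+z$ with fresh $z\sim N(0,I)$. With probability $\min\{1,\langle v,h\rangle_+/(B\|v\|)\}$, replace $v$ by $R_hv=v-2\langle v,h\rangle h/\|h\|^2$.
> 6. **Return** $y$.

Each oracle query is made at a slightly perturbed point, as specified in Appendix A.

If $y\sim\pi_c$, then $\mu(c-y)$ is an unbiased gradient of a $\mu$-smooth convex proxy for $F$, with variance about $\theta\mu k$. Algorithm 2 produces $y$ with $\tilde O(1/(\theta\mu))$ queries. The product of variance and cost is thus $\tilde O(k)$, whereas for raw gradients it is $d$.

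The proxy is accurate only if $\theta\lesssim\epsilon/d$, so each sample costs about $d/(\mu\epsilon)$. A non-accelerated outer method would need $\mu/\lambda$ samples, and the total would return to $d/(\lambda\epsilon)$. With acceleration, this part of the count falls to $\sqrt{\mu/\lambda}$.

The padding $z$ in Step 5 of Algorithm 2 spreads the reflections over all directions. As a result, the velocity keeps its direction for about $d$ queries.

### 3.2 Theoretical Guarantees

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $0<\epsilon\le\lambda r^2$. With the parameters given in Appendix A, GibbsAGD satisfies $F(\hat x)-F_*\le\epsilon$ with probability at least $2/3$, using*
$$\tilde O\left(\frac{k+d\sqrt{\lambda/\mu}}{\lambda\epsilon}+\frac{d^2\mu}{\lambda}+\frac{k^2\mu^2}{\lambda^2}\right)\ \text{queries.}$$

**Remark 1.** The last two terms depend on $\epsilon$ only through logarithms. In the leading term, the dimension $d$ is replaced by $k+d\sqrt{\lambda/\mu}$. For example, suppose that at almost every point all but $k_0$ eigenvalues of the Hessian exceed $\lambda(d/k_0)^3$. Taking $\mu=\lambda(d/k_0)^2$ gives $k\le2k_0$ and a leading term of $\tilde O(k_0/(\lambda\epsilon))$. Up to logarithms, this many queries are needed even for a $k_0$-dimensional problem.

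Without a spectral gap, we obtain the following.

**Corollary 2.** *Suppose Assumption 1 holds and $F$ has a minimizer of norm at most $r/2$. Suppose that $\nabla^2F(x)\succeq\lambda I$ and $\mathrm{tr}(\nabla^2F(x)^{-1})\le\tau$ for almost every $\|x\|\le5r$, where $1/\tau\le\lambda\le d/\tau$. Let $\rho=d/(\lambda\tau)$. For $0<\epsilon\le\lambda r^2$, GibbsAGD finds an $\epsilon$-optimal point with probability at least $2/3$, using*
$$\tilde O\big(\rho^{2/3}(\tau/\epsilon+d^2)\big)\ \text{queries.}$$

**Remark 2.** The guarantee for SGD is $O(\rho\tau/\epsilon)$. The trace bound implies that $\lambda=1/\tau$ is always valid, so $\tau$ is the only information about curvature that the algorithm needs. In the original variables, $\nabla^2F\succeq H$ allows $\tau=\mathrm{tr}(H^{-1}\Sigma)$, and the error for large $T$ is
$$\tilde O\big(d^{2/3}\,\mathrm{tr}(H^{-1}\Sigma)/T\big).$$

Finally, we drop the curvature assumption.

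**Theorem 3.** *Suppose Assumption 1 holds and $F$ has a minimizer $x_*$ with $\|x_*\|\le R$. Let $0<\epsilon\le R$ and $S=\{x:F(x)\le F_*+\epsilon\}$. Let $w\in[R,R\sqrt d]$ be a known upper bound on $\mathbb E\sup_{x\in S}\langle z,x-x_*\rangle$, where $z\sim N(0,I)$. Then an $\epsilon$-optimal point can be found with probability at least $2/3$, using*
$$\tilde O\left(\Big(\frac{dR^2}{\epsilon^2}\Big)^{3/4}\Big(\frac{w^2}{\epsilon^2}\Big)^{1/4}+d^{5/2}\right)\ \text{queries.}$$

For instance, if $S$ lies in an $\ell_1$-ball of radius $R$ in an *unknown* orthonormal basis, the leading term is $\tilde O(d^{3/4}R^2/\epsilon^2)$.

## 4 Conclusion and Future Work

We have shown that unknown curvature can improve the statistical rate of SSCO by a polynomial factor, with no smoothness of the objective and no continuity of the noise. Under a large spectral gap, the resulting rate is optimal up to logarithms.

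We have not proved that the exponents $2/3$ and $3/4$ are optimal. Our bounds also contain polylogarithmic factors, hold with constant probability, and require light tails in every direction. Determining the optimal exponents and removing these restrictions are left for future work.

## Appendix A: Proof of Theorem 1

**Reduction to smooth functions.** We perturb every query point by $\eta\xi$, where $\xi$ has a smooth symmetric density supported in the unit ball. The resulting oracle satisfies Assumption 1 for the $C^\infty$ convex function $F_\eta(x)=\mathbb EF(x+\eta\xi)$, and $F\le F_\eta\le F+\eta$.

Take $\eta=\epsilon/10$. Lipschitz continuity and strong convexity give $\lambda r\le1$, so $\epsilon\le r$. Since $F-F_*\ge\lambda r^2/8>\eta$ at distance $r/2$ or more from the minimizer of $F$, the minimizer of $F_\eta$ has norm at most $r$.

The distributional Hessian of $F$ dominates its absolutely continuous part. Hence $\nabla^2F_\eta(x)\succeq\mathbb E\nabla^2F(x+\eta\xi)$. As $k_\mu$ is convex and decreasing, $F_\eta$ satisfies both Hessian bounds of Assumption 2 on $\mathcal K=\{\|x\|\le4r\}$.

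For the rest of this appendix we write $F$ for $F_\eta$ and $x_*$ for its minimizer. It suffices to reach error $0.9\epsilon$.

We use three lemmas. The first is the main technical step, and is proved in Appendix C.

**Lemma 1.** *Let $F\in C^\infty$ satisfy Assumption 1, let $\delta\in(0,1)$, and let $M\ge Cd\log(2d)/\delta$. For every $c$, Algorithm 2 can be coupled with $y\sim\pi_c$ and a random variable $N\ge0$ with $\mathbb EN\le CdM\log^{3/2}M$, so that with probability at least $1-\delta$ it returns $y$ after at most $N$ queries.*

**Lemma 2.** *Let $F\in C^\infty$ be convex and $1$-Lipschitz, let $M\ge2d$, and let $\mathcal K$ be a ball or $\mathbb R^d$. Define*
$$f(c)=-\theta\log\Big[\Big(\frac{\mu}{2\pi\theta}\Big)^{d/2}\int_{\mathcal K}e^{-U_c(y)/\theta}dy\Big],$$
*and let $y$ have law $\pi_c$ conditioned on $\mathcal K$. Then:*

1. *$\nabla f(c)=\mu(c-\mathbb Ey)$ and $\nabla^2f(c)=\mu I-\frac{\mu^2}\theta\mathrm{Cov}(y)$.*
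2. *$\mathrm{Cov}(y)\preceq\theta\,\mathbb E(\nabla^2F(y)+\mu I)^{-1}$.*
3. *$\mathbb EF(y)\le f(c)$.*
4. *$f(x)\le F(x)+C\log M/(\mu M)$ if the ball of radius $\theta$ around $x$ lies in $\mathcal K$.*

*Proof.* Part 1 follows by differentiating under the integral. Part 2 is the inequality of Brascamp and Lieb (1976): a density proportional to $e^{-V}$ on a convex set, with $\nabla^2V\succ0$, has covariance at most $\mathbb E(\nabla^2V)^{-1}$.

By the Gibbs variational principle,
$$f(c)=\min_\nu\big\{\mathbb E_\nu F+\theta\,\mathrm{KL}\big(\nu\,\|\,N(c,\tfrac\theta\mu I)\big)\big\},$$
where $\nu$ ranges over laws on $\mathcal K$. The law of $y$ attains the minimum, which gives Part 3.

For Part 4, take $c=x$ and let $\nu$ be uniform on the cube of side $\theta/\sqrt d$ centered at $x$. Then $\mathbb E_\nu F\le F(x)+\theta$, and the divergence is at most $\frac d2\log(2\pi d^2M)+1$. Now use $\theta d=1/(\mu M)$. ∎

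**Lemma 3** (Ghadimi and Lan, 2013). *Let $f$ be $\mu$-smooth and $\lambda'$-strongly convex on a closed convex set $\mathcal X$. Suppose that its initial gap is at most $V_0$ and that unbiased gradients of variance at most $\sigma^2$ are available. The multi-stage accelerated stochastic approximation method queries only points of $\mathcal X$, and returns $\hat c\in\mathcal X$ with $\mathbb Ef(\hat c)-\min_{\mathcal X}f\le\epsilon'$ after*
$$O\big(\sqrt{\mu/\lambda'}\,\log(2+V_0/\epsilon')+\sigma^2/(\lambda'\epsilon')\big)\ \text{queries.}$$

**The run with exact samples.** Suppose first that each call to Sample$(c)$ returns an exact draw from $\pi_c$ conditioned on $\mathcal K=\{\|x\|\le4r\}$. Our choice of $M$ below ensures that $\theta d\le\epsilon$. By Parts 1 and 2 of Lemma 2,
$$\mu I\succeq\nabla^2f\succeq\Big(\mu-\frac{\mu^2}{\lambda+\mu}\Big)I\succeq\frac\lambda2I.$$
Moreover, $\mu(c-y)$ is unbiased for $\nabla f(c)$, and its variance is
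$$\mu^2\,\mathrm{tr}\,\mathrm{Cov}(y)\le\theta\mu k\le\epsilon\mu k/d.$$

Let $\mathcal M$ be the method of Lemma 3 on $\mathcal X=\{\|c\|\le r\}$, with $\epsilon'=\epsilon/20$. We may take $V_0=4\mu r^2$, since $U_0-U_c\le4\mu r^2$ on $\mathcal K$ for all $c\in\mathcal X$. The number of iterations is
$$n=\tilde O\Big(\sqrt{\frac\mu\lambda}+\frac{\mu k}{\lambda d}\Big).\tag{1}$$

Set $\delta=1/(18(n+1))$, and let $M$ be the least integer such that
$$M\ge\frac{Cd\log(2d)}\delta,\qquad\frac M{\log M}\ge\frac C{\mu\epsilon},\qquad M\ge\frac{\lambda}{\mu^2\epsilon\delta}.\tag{2}$$
Since $n=\tilde O(\mu/\lambda)$, we have $M=\tilde O(1/(\mu\epsilon)+dn)$.

Parts 3 and 4 of Lemma 2 give
$$\mathbb EF(\hat x)\le\mathbb Ef(\hat c)\le f(x_*)+\epsilon/20\le F(x_*)+\epsilon/10.$$
By Markov's inequality, the error exceeds $0.9\epsilon$ with probability at most $1/9$.

**The actual run.** Let $m_c$ be the minimizer of $U_c$. Integration by parts gives $\mathbb E_{\pi_c}\langle\nabla U_c(y),y-m_c\rangle=\theta d$. By strong convexity of $U_c$,
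$$\mathbb E_{\pi_c}\|y-m_c\|^2\le\theta d/\mu.\tag{3}$$
The proximal map $c\mapsto m_c$ is nonexpansive and fixes $x_*$. Thus $\|m_c\|\le3r$ for $c\in\mathcal X$, and (2) gives
$$\pi_c(\mathbb R^d\setminus\mathcal K)\le\frac{\theta d}{\mu r^2}\le\frac\lambda{\mu^2\epsilon M}\le\delta.$$

By Lemma 1, each call can therefore be coupled with an exact draw, except with probability $2\delta$. The two runs agree except with probability $2\delta(n+1)=1/9$.

We stop the algorithm if it exceeds $9(n+1)CdM\log^{3/2}M$ queries. By Markov's inequality this adds at most $1/9$ to the failure probability, which is then at most $1/3$ in total. The number of queries is
$$\tilde O(ndM)=\tilde O\Big(\frac{nd}{\mu\epsilon}+d^2n^2\Big).$$
Substituting (1) proves the theorem. ∎

## Appendix B: Proof of Corollary 2

Take $\mu=\lambda\rho^{2/3}$. Since $k_\mu(A)\le\mu\,\mathrm{tr}(A^{-1})$, Assumption 2 holds with $k=\mu\tau=d\rho^{-1/3}$. Also $d\sqrt{\lambda/\mu}=d\rho^{-1/3}$. The leading term of Theorem 1 is therefore $2d\rho^{-1/3}/(\lambda\epsilon)=2\rho^{2/3}\tau/\epsilon$, and each of the other two terms equals $d^2\rho^{2/3}$. ∎

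## Appendix C: Proof of Lemma 1

Write $U=U_c$, $m=m_c$ and $\omega^2=\mu/\theta$. Let $\|\cdot\|_\pi$ and $\langle\cdot,\cdot\rangle_\pi$ denote the norm and inner product of $L^2(\pi_c)$, with the Frobenius norm for matrices. The choice of parameters and the Lipschitz bound give
$$\theta\mu=\frac1{dM},\qquad\frac\theta\mu=\frac M{\gamma^2},\qquad\mu\|m-c\|\le1.\tag{4}$$

Let $L=\Delta-\theta^{-1}\langle\nabla U,\nabla\rangle$. Since $U$ is smooth and $\mu$-strongly convex, the following standard facts hold (Bakry et al., 2014).

- **(F1)** For $\varphi\in C_c^\infty$, we have $\langle\varphi,-L\varphi\rangle_\pi=\|\nabla\varphi\|_\pi^2$ and, by Bochner's formula, $\|\nabla^2\varphi\|_\pi\le\|L\varphi\|_\pi$.
- **(F2)** $L$ is essentially self-adjoint on $C_c^\infty$. Hence $(1-\gamma^{-2}L)C_c^\infty$ is dense in $L^2(\pi_c)$.
- **(F3)** The logarithmic Sobolev inequality $\mathrm{Ent}(\varphi^2)\le\frac{2\theta}\mu\|\nabla\varphi\|_\pi^2$ holds for Lipschitz $\varphi$. Here $\mathrm{Ent}(p)=\mathbb E_{\pi_c}[p\log p]-\mathbb E_{\pi_c}p\,\log\mathbb E_{\pi_c}p$.
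- **(F4)** Talagrand's inequality $W_2^2(\nu,\pi_c)\le\frac{2\theta}\mu\mathrm{KL}(\nu\|\pi_c)$ holds for every law $\nu$.

For a unit vector $a$, the padded gradient $h$ of Step 5 satisfies $\|\langle a,h\rangle\|_{\psi_2}\le1+\sqrt{8/3}\le3$. Hence
$$\Pr(|\langle a,h\rangle|>s)\le2e^{-s^2/9}.\tag{5}$$
Conditioning on $g$ gives $\mathbb Ee^{-\|h\|^2/2}\le2^{-d/2}$, so $\Pr(\|h\|^2\le d/4)\le e^{-d/5}$. With $\hat h=h/\|h\|$, it follows that
$$\mathbb E\langle a,\hat h\rangle^4\le\frac{16}{d^2}\mathbb E\langle a,h\rangle^4+e^{-d/5}\le\frac C{d^2}.\tag{6}$$

### C.1 An ideal process

Let $P_y$ be the law of $h$ at $y$. The *ideal process* follows the flow of Step 4 and jumps from $v$ to $R_hv$ with intensity $\theta^{-1}\langle v,h\rangle_+P_y(dh)$. It differs from Algorithm 2 only in that the intensity is not truncated.

Both the flow and the jumps conserve the energy $\|v\|^2+\omega^2\|y-c\|^2$. Each trajectory therefore stays in a compact set and has a bounded jump rate. The generator is
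$$\mathcal A\psi=\langle v,\nabla_y\psi\rangle-\omega^2\langle y-c,\nabla_v\psi\rangle+\frac1\theta\mathbb E_h\big[\langle v,h\rangle_+(\psi(y,R_hv)-\psi(y,v))\big].$$

We check that $\Pi=\pi_c\otimes N(0,I)$ is stationary. Let $\Theta$ be the operator that reverses $v$, and let $\Lambda(y,v)=\theta^{-1}\mathbb E\langle v,h\rangle_+$ be the jump rate. Unbiasedness gives
$$\Lambda(y,v)-\Lambda(y,-v)=\langle v,\nabla F(y)\rangle/\theta.$$
The density of $\Pi$ is $e^{-F(y)/\theta}$ times a function of the energy. So along the flow,
$$\Pi(y_0,v_0)\,e^{-\int_0^t\Lambda(y_s,v_s)ds}=\Pi(y_t,v_t)\,e^{-\int_0^t\Lambda(y_s,-v_s)ds}.$$
The flow preserves volume and is reversed by $\Theta$. Thus the transition operator $S_t$ of the flow killed at rate $\Lambda$ has $\Pi$-adjoint $\Theta S_t\Theta$.

Each $R_h$ is an involution that preserves $N(0,I)$ and changes the sign of $\langle v,h\rangle$. Thus $J\psi=\theta^{-1}\mathbb E_h[\langle v,h\rangle_+\psi(y,R_hv)]$ has adjoint $\Theta J\Theta$.

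Expanding by the number of jumps, the transition operator of the ideal process is
$$\mathcal P_t=\sum_{j\ge0}\int_{t_0+\dots+t_j=t}S_{t_0}JS_{t_1}\cdots JS_{t_j}\,dt_1\cdots dt_j .$$
By Tonelli's theorem, $\mathcal P_t^*=\Theta\mathcal P_t\Theta$ on nonnegative functions. Hence $\mathcal P_t^*1=1$, which is stationarity.

Call one execution of Steps 3–5 a *flight*. An ideal flight defines a Markov kernel $Q$ on positions, and $Q$ preserves $\pi_c$. For an ideal flight started from $\Pi$, define
$$\mathcal E(u)=\mathbb E\big(u(y_\zeta)-u(y_0)\big)^2.$$

### C.2 Comparison with a diffusion

**Lemma 4.** *For every $u\in L^2(\pi_c)$,*
$$\inf_{\varphi\in C_c^\infty}\big\{\gamma^{-2}\|\nabla\varphi\|_\pi^2+\|u-\varphi\|_\pi^2\big\}\le C\,\mathcal E(u).$$

*Proof.* Both sides are continuous in $u$. By (F2), we may therefore assume that $u=\varphi-\gamma^{-2}L\varphi$ for some $\varphi\in C_c^\infty$. Let $\psi(y,v)=\langle v,\nabla\varphi(y)\rangle$. Then
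$$\mathcal A\psi=v^\top\nabla^2\varphi\,v-\omega^2\langle y-c,\nabla\varphi\rangle-\frac2\theta q(v),\qquad q(v)=\mathbb E_h\big[\langle v,\hat h\rangle_+^2\,\langle h,\nabla\varphi\rangle\big].$$
For $v\sim N(0,I)$ we have $\mathbb E_vq=\frac12\langle\nabla F,\nabla\varphi\rangle$. Hence $\mathbb E_v\mathcal A\psi=L\varphi$.

We next bound the fluctuation of $\mathcal A\psi$ in $v$. For a unit vector $a$, Hölder's inequality with (5) and (6) gives
$$|\langle a,\nabla q(v)\rangle|\le2\big(\mathbb E\langle v,\hat h\rangle^2\big)^{1/2}\big(\mathbb E\langle a,\hat h\rangle^4\big)^{1/4}\big(\mathbb E\langle h,\nabla\varphi\rangle^4\big)^{1/4}\le\frac{C\|v\|\|\nabla\varphi\|}d.$$
By the Gaussian Poincaré inequality, $\mathrm{Var}_v(2q/\theta)\le C\gamma^2\|\nabla\varphi\|^2$. Also $\mathrm{Var}_v(v^\top\nabla^2\varphi\,v)=2\|\nabla^2\varphi\|_F^2$.

Let $\chi=\gamma\psi-\mathcal A\psi$ and $D=\|\nabla\varphi\|_\pi^2+\gamma^{-2}\|L\varphi\|_\pi^2$. These bounds and (F1) yield
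$$\mathbb E_v\chi=-L\varphi,\qquad\mathbb E_\Pi\chi^2\le C\gamma^2D.$$

Since $\zeta$ is exponential with rate $\gamma$, Dynkin's formula gives $\mathbb E[\chi(y_\zeta,v_\zeta)\mid y_0,v_0]=\gamma\psi(y_0,v_0)$. This is odd in $v_0$, so $\mathbb E[u(y_0)\chi(y_\zeta,v_\zeta)]=0$. On the other hand, stationarity gives $\mathbb E[u(y_\zeta)\chi(y_\zeta,v_\zeta)]=\langle u,-L\varphi\rangle_\pi=D$. By the Cauchy–Schwarz inequality,
$$D=\mathbb E\big[(u(y_\zeta)-u(y_0))\,\chi(y_\zeta,v_\zeta)\big]\le\sqrt{\mathcal E(u)\cdot C\gamma^2D}.$$
Thus $\gamma^{-2}D\le C\mathcal E(u)$. The left side equals $\gamma^{-2}\|\nabla\varphi\|_\pi^2+\|u-\varphi\|_\pi^2$. ∎

### C.3 Mixing

**Lemma 5.** *If $p\le e^M$ is a probability density with respect to $\pi_c$, then $\mathrm{Ent}(p)\le CM\,\mathcal E(\sqrt p)$.*

*Proof.* Let $u=\sqrt p$ and $\Phi(s)=s^2\log s^2-s^2+1$, so that $\mathrm{Ent}(p)=\mathbb E_{\pi_c}\Phi(u)$. With $t=\log s^2\neq0$,
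$$\Big(\frac{d}{ds}\sqrt{\Phi(s)}\Big)^2=\frac{t^2}{t-1+e^{-t}}\le2+t_+.$$
Hence $\sqrt\Phi$ is $\sqrt{2+M}$-Lipschitz on $[0,e^{M/2}]$, and it vanishes at $1$.

Given $\varphi\in C_c^\infty$, let $\bar\varphi$ be its truncation to this interval. Truncation increases neither $\|\nabla\varphi\|_\pi$ nor $\|u-\varphi\|_\pi$. We have
$$\mathrm{Ent}(p)\le2\,\mathbb E_{\pi_c}\Phi(\bar\varphi)+2(2+M)\|u-\varphi\|_\pi^2.$$
Using (F3) and $\|u\|_\pi=1$,
$$\mathbb E_{\pi_c}\Phi(\bar\varphi)=\mathrm{Ent}(\bar\varphi^2)+\Phi(\|\bar\varphi\|_\pi)\le\frac{2\theta}\mu\|\nabla\varphi\|_\pi^2+(2+M)\|u-\varphi\|_\pi^2.$$
By (4), $\theta/\mu=M/\gamma^2$. Taking the infimum over $\varphi$ and applying Lemma 4 completes the proof. ∎

Start from a density $p_0\le e^M$, and let $p_t=e^{t(Q^*-I)}p_0$ be the density after a Poisson$(t)$ number of ideal flights. Since $Q$ preserves $\pi_c$, the bound $e^M$ persists after every flight.

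Suppose first that $p_0$ is bounded away from zero, and let $u=\sqrt{p_t}$. Following Diaconis and Saloff-Coste (1996), we apply $\log s\le s-1$ to a stationary flight:
$$\frac d{dt}\mathrm{Ent}(p_t)=\mathbb E\Big[p_t(y_0)\log\frac{p_t(y_\zeta)}{p_t(y_0)}\Big]\le2\,\mathbb E\big[u(y_0)(u(y_\zeta)-u(y_0))\big]=-\mathcal E(u).$$
Lemma 5 then gives $\mathrm{Ent}(p_t)\le Me^{-t/(CM)}$. For general $p_0$, apply this to $(1-s)p_0+s$ and let $s\to0$.

Since $\delta\ge1/M$, Pinsker's inequality shows that at $t=CM\log M$ the total variation distance to $\pi_c$ is at most $\delta/3$.

### C.4 The starting distribution

In Step 1 we use the method of Lacoste-Julien et al. (2012), with step sizes $2/(\mu(j+1))$ and averaging weights proportional to $j$. After $n'$ steps its expected error is at most $2G^2/(\mu n')$, where $G^2$ bounds the second moments of the stochastic gradients along the run.

At each iterate $y$, the vector $\mu(c-y)$ is zero or a convex combination of past oracle answers, with deterministic weights. So we may take $G^2=4d$, and $\mathbb E[U(\bar y)-U(m)]\le8\theta d$. Except with probability $16d/M\le\delta/3$,
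$$U(\bar y)-U(m)\le\theta M/2.\tag{7}$$

Fix $\bar y$ satisfying (7). Strong convexity and (4) give $\mu\|\bar y-c\|\le2$. For $s=\|y-\bar y\|/\theta$, we then have
$$\frac{U(y)-U(m)}\theta\le\frac M2+3s+\frac{s^2}4.$$
Strong convexity also gives $\int e^{-(U-U(m))/\theta}\le(2\pi\theta/\mu)^{d/2}$. Hence the density $p_0$ of $N(\bar y,\theta^2I)$ with respect to $\pi_c$ satisfies
$$\log p_0(y)\le\frac M2+3s-\frac{s^2}4+\frac d2\log(dM)\le\frac M2+9+\frac d2\log(dM)\le M,$$
as required in C.3.

### C.5 Query count and truncation

We continue to condition on (7), and run the clock of Step 4 along the ideal process. Reflections preserve $\|v\|$. By conservation of energy, a flight from $(y_0,v_0)$ therefore satisfies
$$\|v_t\|\le\|v_0\|+t\big(\omega\|v_0\|+\omega^2\|y_0-c\|\big).$$
The expected number of rings in this flight is
$$\frac B\theta\,\mathbb E\int_0^\zeta\|v_t\|dt\le Bd\Big(1+\frac\omega\gamma+\mu\,\mathbb E\|y_0-c\|\Big).$$
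Here $\omega/\gamma=M^{-1/2}\le1$. The starting point of every flight has density at most $e^M$, so (3), (4) and (F4) give
$$\mu\,\mathbb E\|y_0-c\|\le1+\sqrt{\theta\mu d}+\sqrt{2\theta\mu M}\le4.$$
The total number of rings $N'$ thus satisfies $\mathbb EN'\le CBdM\log M$.

The ideal process is obtained from Algorithm 2 by adding jumps with intensity $\theta^{-1}(\langle v,h\rangle-B\|v\|)_+P_y(dh)$. The two processes agree until the first added jump. For $B\ge3$, (5) bounds the rate of added jumps by $e^{-B^2/9}B\|v\|/\theta$. The probability of any added jump is therefore at most $e^{-B^2/9}\,\mathbb EN'$. This is at most $\delta/3$ when the constant in $B$ is large enough, because $d\le M$ and $\delta\ge1/M$.

Set $N=dM+N'$ on the event (7), and $N=0$ otherwise. The three failure probabilities from C.3, C.4 and C.5 sum to at most $\delta$, which proves Lemma 1. ∎

## Appendix D: Proof of Theorem 3

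Let $n=\lfloor c_0(R\sqrt d/w)^{1/2}\rfloor$ for a small universal constant $c_0$. If $n=0$, the $O(dR^2/\epsilon^2)$ bound for SGD already gives the claim.

Otherwise, apply GibbsAGD to $F_\eta$ with
$$\eta=\frac\epsilon{72},\qquad\mu=\frac{\epsilon n(n+1)}{72R^2},\qquad\delta=\frac1{9(n+1)}.$$
Let $M$ be the least integer satisfying the first two conditions of (2). In this appendix, $F$, $F_*$ and $x_*$ refer to the original function, while $U_c$, $\pi_c$ and $f$ are built from $F_\eta$ with $\mathcal K=\mathbb R^d$.

By Lemma 2, $f$ is convex and $\mu$-smooth, and $f(x_*)\le F_*+\epsilon/36$. Strong convexity of $U_c$ also gives $f(c)\ge\min U_c\ge F_*$.

**Lemma 6.** *For $y\sim\pi_c$,*
$$\mathrm{tr}\,\mathrm{Cov}(y)\le Cw\sqrt{\theta/\mu}\,\Big(1+\frac{f(c)-F_*}\epsilon\Big).$$

*Proof.* The law $\pi_c$ is $(\mu/\theta)$-strongly log-concave. By the contraction theorem of Caffarelli (2000), $y=\mathcal T(z)$ for $z\sim N(0,I)$, where $\mathcal T$ is the gradient of a convex function and is $\sqrt{\theta/\mu}$-Lipschitz. The Gaussian Poincaré inequality and integration by parts give
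$$\mathrm{tr}\,\mathrm{Cov}(y)\le\mathbb E\|\nabla\mathcal T\|_F^2\le\sqrt{\theta/\mu}\;\mathbb E\,\mathrm{tr}\,\nabla\mathcal T=\sqrt{\theta/\mu}\;\mathbb E\langle z,y-x_*\rangle.$$

Let $s=\max\{1,(F(y)-F_*)/\epsilon\}$ and $W(z)=\sup_{x\in S}\langle z,x-x_*\rangle$. By convexity, $x_*+(y-x_*)/s\in S$. Hence $\langle z,y-x_*\rangle\le sW(z)$.

For $x\in S$ we have $W(z)\ge\langle z,x-x_*\rangle_+$, and so $\|x-x_*\|\le\sqrt{2\pi}\,w$. Thus $W$ is $\sqrt{2\pi}\,w$-Lipschitz, and $\mathbb EW^2\le Cw^2$.

Let $V=(U_c-\min U_c)/\theta$. Convexity gives $V((y+m_c)/2)\le V(y)/2$, and a change of variables yields $\mathbb Ee^{V(y)/2}\le2^d$. Hence $\mathbb EV(y)^2\le Cd^2$. Since $F(y)\le f(c)+\theta V(y)$ and $\theta d\le\epsilon$, we obtain $(\mathbb Es^2)^{1/2}\le C(1+(f(c)-F_*)/\epsilon)$. The Cauchy–Schwarz inequality completes the proof. ∎

For $\mathcal M$ we use the accelerated method of Lan (2012). We include its analysis because the variance now depends on the query point. Let $a_j=j/(4\mu)$, $A_j=\sum_{i\le j}a_i$ and $\alpha_j=a_j/A_j=2/(j+1)$, so that $A_n=9R^2/\epsilon$. Starting from $x_0=z_0=0$, set
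$$c_j=(1-\alpha_j)x_{j-1}+\alpha_jz_{j-1},\qquad z_j=z_{j-1}-a_jG_j,\qquad x_j=(1-\alpha_j)x_{j-1}+\alpha_jz_j,$$
where $G_j=\mu(c_j-y_j)$. The output is $\hat c=x_n$.

Consider the run with exact samples, and let $\mathbb E_j$ denote expectation conditional on the first $j-1$ iterations. Since $x_j=c_j-\alpha_ja_jG_j$ and $\mu a_j^2\le A_j/2$, smoothness gives
$$A_j\mathbb E_jf(x_j)\le A_jf(c_j)-a_j^2\|\nabla f(c_j)\|^2+\tfrac14a_j^2\,\mathbb E_j\|G_j\|^2.$$
Convexity gives
$$A_jf(c_j)\le A_{j-1}f(x_{j-1})+a_jf(x_*)+a_j\langle\nabla f(c_j),z_{j-1}-x_*\rangle.$$
Let $\Psi_j=A_j(f(x_j)-F_*)+\frac12\|z_j-x_*\|^2$. Expanding $\|z_j-x_*\|^2$ and adding the two inequalities, we obtain
$$\mathbb E_j\Psi_j\le\Psi_{j-1}+\frac{a_j\epsilon}{36}+\frac{j^2}{16}\,\mathrm{tr}\,\mathrm{Cov}(y_j\mid c_j).\tag{8}$$

We show by induction that $\mathbb E\Psi_j\le R^2$ for all $j\le n$. Note that $\Psi_0\le R^2/2$. Suppose the claim holds for all indices below $j$. For $i<j$, it gives $\mathbb E\|z_i-x_*\|^2\le2R^2$. The same bound holds for $x_i$, which is a convex combination of $z_0,\dots,z_i$.

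Since $f\ge F_*$ is $\mu$-smooth,
$$f(c)-F_*\le2(f(x)-F_*)+\mu\|c-x\|^2\quad\text{for all }c,x.$$
Apply this at $c=c_i$, with $x=x_{i-1}$ for $i\ge2$ and $x=x_*$ for $i=1$. For all $i\le j$, we get
$$\mathbb Ef(c_i)-F_*\le C\epsilon n^2/i^2.$$

Summing (8), and using Lemma 6 with $\theta/\mu\le72R^2/(dn^2)$, yields
$$\mathbb E\Psi_j\le\frac{R^2}2+\frac{R^2}4+Cn^3w\sqrt{\frac\theta\mu}\le\frac{3R^2}4+\frac{Cn^2wR}{\sqrt d}\le R^2,$$
provided that $c_0$ is small enough. This closes the induction.

By Part 3 of Lemma 2,
$$\mathbb EF(\hat x)-F_*\le\mathbb Ef(x_n)-F_*\le R^2/A_n=\epsilon/9.$$
As in Appendix A, Markov's inequality, the coupling of Lemma 1 and the query cap each contribute at most $1/9$ to the failure probability. The number of queries is
$$\tilde O\Big(\frac{nd}{\mu\epsilon}+d^2n^2\Big)=\tilde O\Big(\frac{dR^2}{n\epsilon^2}+d^2n^2\Big).$$
Substituting the value of $n$, which is at most $d^{1/4}$, completes the proof. ∎
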